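# Finite-State Supervisors Suffice for Safety Against Well-Structured Sensor Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study supervisory control under insertion and deletion of sensor readings when the attacker has unbounded memory. We consider *well-structured* attackers. They include attackers that save up edits at a rational rate and attackers that withhold and later release any number of readings. When the plant and the safety requirements are finite-state, or more generally well-structured, we prove that a finite-state supervisor exists whenever any supervisor does. Synthesis is decidable for effectively presented instances. Among deterministic real-time pushdown attackers, well-structure is also necessary for this finite-state guarantee, if additional uncompromised events and one-counter required behavior are allowed. Against an attacker that saves up edits, the existence of a robust deadlock-free supervisor for a finite plant is Ackermann-complete, and the existence of a robust nonblocking supervisor is undecidable. Both lower bounds hold for fully observed plants in which a single event can be deleted.

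---

A supervisor uses sensor readings to decide which events of a plant to enable. An attacker who deletes and inserts readings can therefore induce it to damage the plant. Meira-Góes, Lafortune and Marchand [1] showed how to compute all supervisors that prevent this. The attacker is a parameter of their problem. They define it as a general string-edit function and then assume that a finite automaton encodes it. This paper asks what can be done without that assumption.

The assumption excludes natural attackers. One that may corrupt a fixed fraction of the readings generated so far can stay quiet and save edits for later. Such budgets are used in networked control [2]. One that faces authenticated readings cannot forge them, but can withhold any number of them and release them later. Truncating the memory of these attackers underestimates them, while replacing them by the all-out attacker can make a solvable problem unsolvable. Modeled exactly, they make the game arena infinite.

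Supervisors that resist sensor attacks are also studied in [3]–[7], and state estimation under a fixed total attack cost in [8]. The algorithms of these works apply to attackers described by finite automata or transducers. For infinite-state plants under partial observation, [9] gives a sound but incomplete method based on abstract interpretation.

Our methods come from the theory of well-structured transition systems (WSTS) [10]–[12]. The closest earlier result is that two disjoint WSTS languages are always separated by a regular language [13]. Our main theorem extends this from separation to feedback control, where each decision changes what can happen later. The finite-memory theorems for safety games in [14], [15] do not cover our setting. The bound in [14] is the width of the residual winning conditions under inclusion, which can be unbounded here. In [15] these residuals must be well partially ordered, whereas here they can shrink forever as the attacker saves resources. Partially observed energy games, in which the *controller* owns the resource, are treated in [16], [17]. We borrow from them the idea of storing counters in indistinguishable runs.

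We prove the following results.

1. If the plant, the attackers and the safety requirements are well-structured, then finitely many finite-state supervisors dominate all supervisors (Theorem 1). Synthesis is decidable for effective instances (Theorem 2), including those with Petri net plants.
2. For deterministic real-time pushdown attackers, well-structure characterizes the sufficiency of finite-state supervisors, when fresh uncompromised events and one-counter required behavior are allowed (Theorem 3).
3. For finite plants and budgeted attackers, robust deadlock-free supervision is Ackermann-complete (Theorem 4), and robust nonblocking supervision is undecidable (Theorem 5).

Section I gives background and Section II states the problem. Section III solves it for well-structured instances, and Section IV presents the converse. Section V treats budgeted attackers and Section VI concludes. The proofs are in the appendices.

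## I. Preliminaries

The finite event set $\Sigma$ is partitioned into controllable and uncontrollable events, $\Sigma_c\cup\Sigma_{uc}$, and into observable and unobservable events, $\Sigma_o\cup\Sigma_{uo}$. A *plant* $G$ is given by a nonempty prefix-closed language $\mathcal L(G)\subseteq\Sigma^*$. A *finite plant* is given by a deterministic automaton $(X,\Sigma,\delta,x_0)$, with critical states $X_{crit}$ and marked states $X_m$ where needed.

The control decisions form the set $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. A *supervisor* is any map $S:\Sigma_o^*\to\Gamma$. It is *finite-state* if a finite Moore machine computes it. We write $S^u$ for the supervisor $v\mapsto S(uv)$, and $\mathcal L(S/G)$ for the closed-loop language without attack. Since $\Gamma$ is finite, the set of supervisors is compact in the product topology.

A quasi-order is a *well-quasi-order* if every infinite sequence $x_0,x_1,\dots$ has $x_m\le x_n$ for some $m<n$. A *WSTS* is a labeled transition system with sets of initial and final states and a well-quasi-order on its states, such that:

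- the set of final states is upward closed;
- if $x\le y$ and $x\xrightarrow{a}x'$, then $y\xrightarrow{a}y'$ for some $y'\ge x'$.

Examples are finite automata and Petri nets with upward-closed sets of final markings. Another is the *one-counter net*, a finite automaton with one nonnegative counter and no zero test, accepting by control state.

## II. Robust Supervisory Control Against Infinite-State Attacks

### A. Notation

We use the notation of [1]. The compromised events form a set $\Sigma_a\subseteq\Sigma_o$. For $e\in\Sigma_a$, the *edits* $e_i$ and $e_d$ denote its insertion and its deletion. They form the sets $\Sigma_a^i$ and $\Sigma_a^d$. Let
$$\Sigma_a^e=\Sigma_a^i\cup\Sigma_a^d,\qquad \Sigma_{o,e}=\Sigma_o\cup\Sigma_a^e,\qquad \Sigma_m=\Sigma\cup\Sigma_a^e .$$
The map $\mathcal M$ drops subscripts. The morphism $P^G$ erases insertions and then applies $\mathcal M$. The morphism $P^S$ erases deletions and then applies $\mathcal M$.

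### B. Modeling the attacker

**Definition 1.** An *attack strategy* $A$ is a nonempty prefix-closed language $\mathcal L(A)\subseteq\Sigma_{o,e}^*$ such that, for all $s\in\mathcal L(A)$ and $e\in\Sigma_o$, either $se\in\mathcal L(A)$, or $e\in\Sigma_a$ and $se_d\in\mathcal L(A)$.

The last condition says that the attacker cannot block the plant. The attack automata in the main text of [1] are the regular case. The *all-out* strategy is $\Sigma_{o,e}^*$ and the *idle* strategy is $\Sigma_o^*$.

**Example 1.** The following strategies are not regular in general.

*Budgeted attack.* Fix a set of edits $\Theta\subseteq\Sigma_a^e$, a number $\kappa\in\mathbb N$, and a rate $\rho=p/(p+r)$ with integers $p,r\ge1$. The strategy $A[\kappa,\rho,\Theta]$ consists of the strings over $\Sigma_o\cup\Theta$ in which every prefix $t$ has at most $\kappa+\rho|P^G(t)|$ edits. Equivalently, a *credit* must stay nonnegative. It starts at $(p+r)\kappa$, gains $p$ for an unedited event, loses $r$ for a deletion, and loses $p+r$ for an insertion.

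*Reordering attack.* For each $e\in\Sigma_a$, every prefix contains at most as many $e_i$ as $e_d$. The attacker releases only readings that it has withheld.

*Delay-and-drop attack.* The attacker keeps a queue. The edit $e_d$ appends $e$ to it, and $e_i$ removes a prefix ending in $e$. Passing a fresh compromised reading empties the queue. This models authenticated readings with sequence numbers.

### C. Controlled system under attack

**Definition 2.** A *run* of $G$ under $A$ is a string $\gamma_0a_1\gamma_1\cdots a_n\gamma_n$, with $\gamma_k\in\Gamma$ and $a_k\in\Sigma_m$, such that:

1. the *plant string* $P^G(a_1\cdots a_n)$ is in $\mathcal L(G)$;
2. the *edit string*, obtained by erasing $\Sigma_{uo}$ from $a_1\cdots a_n$, is in $\mathcal L(A)$;
3. $\mathcal M(a_k)\in\gamma_{k-1}$, unless $a_k$ is an insertion;
4. $\gamma_k=\gamma_{k-1}$, unless $a_k$ is *received*, which means that $a_k\in\Sigma_o\cup\Sigma_a^i$ and $\mathcal M(a_k)\in\gamma_{k-1}$.

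The *view* of a run is obtained by removing $a_k\gamma_k$ for every unreceived $a_k$ and applying $\mathcal M$ to the remaining events. A run *follows* $S$ if its view belongs to
$$\mathrm{Pl}(S)=\{S(\epsilon)\,e_1\,S(e_1)\cdots e_n\,S(e_1\cdots e_n)\mid n\ge0,\ e_1,\dots,e_n\in\Sigma_o\}.$$
As in [1], the supervisor ignores the insertion of a disabled event. For finite-state data, the event sequences of the runs that follow $S$ form the language $\mathcal L(G_a\|R_a\|A)$ of [1].

### D. Robustness and other requirements

A *requirement* is a pair $(A,B)$, where $A$ is an attack strategy and $B\subseteq(\Sigma_m\cup\Gamma)^*$. Its *violating runs* are the runs under $A$ that lie in $B$.

**Problem 1.** Given $G$ and finitely many requirements $(A_j,B_j)$, find a supervisor that is followed by no violating run, or report that none exists.

Three kinds of requirement are of particular interest.

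- *Robustness* under $A$. Here $B$ consists of the runs whose plant string is in a damage language $L_{crit}$. For a finite plant, $L_{crit}$ is the set of strings that reach $X_{crit}$.
- *Liveness* (deadlock-freeness) of a finite plant under $A$. Here $B$ consists of the runs whose last decision enables no event that is active at their last plant state.
- *Required behavior* $K\subseteq\mathcal L(S/G)$, for a prefix-closed $K\subseteq\mathcal L(G)$. Here $A$ is idle. The set $B$ consists of the runs with plant string $s$ and last decision $\gamma$ such that $se\in K$ for some $e\notin\gamma$.

If robustness alone can be achieved, then disabling every controllable event achieves it. The difficulty lies in combining it with the other requirements.

We also consider one property that is not of this form. A supervisor $S$ of a finite plant is *nonblocking* under $A$ if every run that follows $S$ extends to a run that follows $S$ and ends in $X_m$.

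**Example 2.** Let $\Sigma=\Sigma_o=\{a,b,c\}$, $\Sigma_c=\{a,c\}$, $\Sigma_a=\{b\}$, $x_0=1$ and $X_{crit}=\{6\}$, with transitions
$$1\xrightarrow{a}1,\quad 1\xrightarrow{c}2\xrightarrow{c}5\xrightarrow{a}5,\quad 2\xrightarrow{b}3\xrightarrow{b}4,\quad 4\xrightarrow{a}5,\quad 4\xrightarrow{c}6 .$$
We require robustness, liveness, and $cc\in\mathcal L(S/G)$. There is no solution under the all-out attack, because of the sequence $c\,b_d\,b_d\,c$. The attacker $A[0,\tfrac12,\Sigma_a^e]$ cannot afford both deletions after $c$. Against it, a solution is $S(\epsilon)=S(c)=\{b,c\}$ and $S(u)=\{a,b\}$ for all other $u$. No solution permits $acc$, since the initial $a$ pays for the second deletion.

## III. The Finite-State Supervisor Problem

### A. Definition

**Definition 3.** A language $L$ is *well-structured* if, for every infinite sequence of pairs $(u_n,w_n)$ with $u_nw_n\in L$, there are $m<n$ such that $u_nw_m\in L$. An instance of Problem 1 is well-structured if $\mathcal L(G)$, all $\mathcal L(A_j)$ and all $B_j$ are.

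In words, take any infinite list of feasible attacks and cut each in two. Then some later beginning must be compatible with some earlier ending.

### B. Properties

**Proposition 1.** Let $\Delta$ be a finite alphabet and $L\subseteq\Delta^*$.

(a) $L$ is well-structured if and only if a WSTS accepts it.

(b) Well-structured languages are closed under finite union, finite intersection and rational transductions.

(c) If $L$ is well-structured, then every $W\subseteq\Delta^*$ has a finite subset $W_0$ such that, for all $u$, $uW\cap L\ne\emptyset$ implies $uW_0\cap L\ne\emptyset$.

The "if" direction of (a) is the pumping lemma of [12], which also studies closure properties. Part (c) is the ascending chain condition familiar from Noetherian spaces [18]. Appendix B proves all three parts.

The strategies of Example 1 are well-structured. Order credits by size, vectors of withheld readings componentwise, and queues by the subsequence relation, and apply (a). By (b), the set $B$ for robustness or for required behavior can be taken well-structured whenever $L_{crit}$ or $K$ is. For liveness it can be taken regular.

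### C. Solution of the problem

Let $D$ be the set of views of violating runs. Define
$$\mathrm{Lose}(S)=\{h\in(\Gamma\Sigma_o)^*\mid h\,\mathrm{Pl}(S)\cap D\ne\emptyset\}.$$
These are the histories after which it is unsafe to hand control to $S$. Thus $S$ solves Problem 1 if and only if $\epsilon\notin\mathrm{Lose}(S)$. We say that $R$ *dominates* $S$ if $\mathrm{Lose}(R)\subseteq\mathrm{Lose}(S)$.

**Theorem 1.** For every well-structured instance there are finitely many finite-state supervisors $R_1,\dots,R_k$ such that every supervisor is dominated by one of them. Moreover, for every solution $S$ and every $N$, some finite-state solution agrees with $S$ on all observations shorter than $N$.

The proof, in Appendix B, shows that every supervisor dominates a whole neighborhood of itself and then uses compactness.

The $R_i$ share one Moore machine and differ only in their initial state. This machine takes the place of the solution arena of [1]. It dominates all solutions instead of containing them, and Remark 2 shows that this difference is unavoidable.

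The separability theorem of [13] is a special case. Given disjoint well-structured languages $L_1,L_2$ over uncontrollable observable events, require one further event to be enabled after $L_1$ and disabled after $L_2$. A finite-state solution gives a regular separator.

**Corollary 1.** Let $G$ be finite, each $B_j$ regular and each $A_j$ well-structured. There are regular attack strategies $A_j'$ with $\mathcal L(A_j')\supseteq\mathcal L(A_j)$ such that replacing each $A_j$ by $A'_j$ does not change whether the instance is solvable.

An exact finite abstraction of the attacker therefore exists, although it depends on the plant and the requirements.

Call an instance *effective* if it comes with a procedure that decides whether a given finite automaton accepts some violating run. This holds when all its languages are given by WSTS with a decidable order, finitely many initial states, a given finite basis of final states, and computable finite bases for the predecessors of upward-closed sets under each letter. These properties pass to synchronous products, and the backward algorithm of [10], [11] then decides emptiness. Finite automata, Petri nets and the attackers of Example 1 all qualify.

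**Algorithm 1.** For $N=1,2,\dots$ do the following.

1. If some supervisor with at most $N$ states is followed by no violating run, return it.
2. If every table $\Sigma_o^{\le N}\to\Gamma$ is followed by some violating run with at most $N$ received events, return "no solution".

**Theorem 2.** On every effective well-structured instance, Algorithm 1 terminates and solves Problem 1.

*Remark 1.* Fix a finite plant, $\kappa$ and $\Theta$. The language of $A[\kappa,\rho,\Theta]$ grows with $\rho$. By Theorem 2 and bisection, the supremum of the rates at which a robust live supervisor exists can be computed to any precision. Here the supremum is taken to be $0$ if there is no such rate.

## IV. Necessity for Pushdown Attackers

Call $A$ a *pushdown attack* if $\mathcal L(A)$ is the set of strings readable by a deterministic real-time pushdown automaton. At each step, such an automaton reads one event, sees the top of its stack, and pushes or pops at most one symbol. When fresh uncompromised events are added to $\Sigma$, we extend $A$ so that it passes them and otherwise ignores them.

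**Theorem 3.** For a pushdown attack $A$, the following are equivalent.

1. $\mathcal L(A)$ is well-structured.
2. For every extension of $\Sigma$ by fresh uncompromised events, every choice of controllable events and every finite plant, each solvable instance consisting of a requirement $(A,B)$ with $B$ regular and a required behavior accepted by a one-counter net has a finite-state solution.

For example, consider an attacker that may keep editing after an audit event $a$ only if its insertions and deletions balance at the audit. It violates Definition 3 with $u_n=e_d^n$ and $w_n=e_i^n\,a\,e_d$. Hence some solvable instance with this attacker requires infinite memory.

## V. The Cost of Resisting a Budgeted Attacker

For a rational $\rho\in(0,1)$, let $A_\rho=A[0,\rho,\{b_d\}]$. This attacker starts without credit and can only delete the event $b$. Completeness for the class Ackermann is understood as in [19].

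**Theorem 4.** Given a finite plant and a budgeted attack $A$, it is Ackermann-complete to decide whether some supervisor is robust and live under $A$. For every fixed rational $\rho\in(0,1)$, hardness holds already for $A_\rho$ and fully observed plants. For these instances, the size of the smallest solution has no primitive recursive bound.

Without the attacker, the fully observed problem is solvable in polynomial time, so the hardness is due to the attack. The next theorem shows that Theorems 1 and 2 do not extend to nonblocking.

**Theorem 5.** Fix a rational $\rho\in(0,1)$, and call a supervisor *good* if it is robust and nonblocking under $A_\rho$. No algorithm distinguishes the fully observed finite plants that have a good finite-state supervisor from those that have no good supervisor at all. Moreover, some fully observed finite plant has a good supervisor but no good finite-state supervisor.

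The lower bounds in both theorems persist if liveness or nonblocking is required only in the absence of attacks. In that case they also hold when the attacker may insert $b$. All of them rest on the encoding in Appendix A.

## VI. Conclusion

For well-structured plants and safety requirements, the finite-state assumption on the attacker can be weakened to well-structure. Finite-state supervisors still suffice, and synthesis is decidable for effective instances. For pushdown attacks the condition is exact in the sense of Theorem 3. For budgeted attacks, liveness has Ackermannian cost and nonblocking is undecidable.

Algorithm 1 is an enumeration, and we claim neither efficiency nor maximal permissiveness for it. The complexity of synthesis against the reordering and delay-and-drop attacks remains open.

## Appendix A: Encoding Counters in the Attacker's Credit

A *counter game* has finitely many locations, an initial location $\ell_0$, a set of marked locations, and counters $1,\dots,d$ that start at zero. Each of its finitely many *moves* joins two locations, is controllable or uncontrollable, and performs one operation:

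- $\mathrm{nop}$ does nothing;
- $\mathrm{inc}_j$ adds one to counter $j$;
- $\mathrm{dec}_j$ subtracts one if counter $j$ is positive, and otherwise leaves it at zero;
- $\mathrm{reset}_j$ sets counter $j$ to zero;
- $\mathrm{test}_j$ sets counter $j$ to zero, and *fails* if it was positive.

A *policy* is a nonempty prefix-closed set $\Pi$ of paths from $\ell_0$ that is closed under extension by uncontrollable moves. It is *safe* if none of its paths contains a failing test. It is *live* if each of its paths has a proper extension in $\Pi$. It is *nonblocking* if each of its paths is a prefix of a path in $\Pi$ that ends at a marked location.

**Lemma 1.** Fix $\rho=p/(p+r)$. From a counter game one can construct in polynomial time a fully observed finite plant with the following property. A supervisor that is robust and live (respectively, nonblocking) under $A_\rho$ exists if and only if a safe live (respectively, nonblocking) policy exists. The same equivalence holds between finite-state supervisors and regular policies.

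These statements remain true if liveness or nonblocking is required only under the idle attack. In that case $A_\rho$ may also be replaced by $A[0,\rho,\{b_d,b_i\}]$.

*Proof.* We first define a weighted graph on the nodes $y_0,\dots,y_d$ and $\mathit{crit}$. Each move $m$ labels the following edges:

- $y_0\to y_0$ with weight $0$;
- $y_0\to y_j$ and $y_j\to y_j$, both with weight $1$, if $m$ performs $\mathrm{inc}_j$;
- $y_j\to y_j$ with weight $-1$, if $m$ performs $\mathrm{dec}_j$;
- $y_j\to\mathit{crit}$ with weight $-1$, if $m$ performs $\mathrm{test}_j$;
- $y_j\to y_j$ with weight $0$, for each counter $j$ on which $m$ does not operate.

A path from $y_0$ is *affordable* if all partial sums of its weights are nonnegative. Let $\mu$ be any sequence of moves. By induction on $\mu$, the value of counter $j$ after $\mu$ is the largest weight of an affordable path labeled $\mu$ that ends at $y_j$, or $0$ if there is no such path. Consequently:

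$(*)$ An affordable path labeled $\mu$ ends at $\mathit{crit}$ if and only if the last move of $\mu$ is a failing test.

*The plant.* Its events are the moves, with their given controllability, together with uncontrollable events $\tau,b,\varphi$ and a controllable event $c$. Its states are $x_0$, the locations, the nodes of the graph, a sink, and the intermediate states of the following paths:
$$x_0\xrightarrow{\tau^{r+1}}\ell_0,\qquad x_0\xrightarrow{\tau^rb^p\tau}y_0,\qquad \ell\xrightarrow{m\,\tau^{2r-2}\,c}\ell',\qquad y\xrightarrow{m\,\tau^{2r-2}\,b^{(2-w)p}\,c}y' .$$
There is one path of the third kind for each move $m$ from $\ell$ to $\ell'$. There is one of the fourth kind for each edge $y\to y'$ with label $m$ and weight $w$. Paths that leave the same state share their common prefix, so the plant is deterministic.

Call a state *hidden* if it is reached by a string that contains $b$. Every hidden state, including the sink, has a $\varphi$-transition to the sink. The marked states are the sink and the marked locations, and $X_{crit}=\{\mathit{crit}\}$.

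Suppose that the attacker deletes every $b$ and inserts nothing. It can do so on the way to $y_0$, where it arrives with credit $p$. Suppose it starts an edge of weight $w$ with credit $p+vpr$. Its credit first rises to $(v+2)pr$, then falls to $(v+w)pr$, and ends at $p+(v+w)pr$. It can therefore delete every $b$ along a path of the graph exactly when that path is affordable. If the path is labeled $\mu=m_1\cdots m_k$, the supervisor then observes
$$\mathrm{enc}(\mu)=\tau^{r+1}(m_1\tau^{2r-2}c)\cdots(m_k\tau^{2r-2}c).$$

*From a policy to a supervisor.* Let $\Pi$ be safe, and let $E$ be the set of prefixes of $\mathrm{enc}(\Pi)$. Define $S(u)=\Sigma_{uc}\cup\{e\mid ue\in E\}$. This supervisor is finite-state if $\Pi$ is regular.

The state $\mathit{crit}$ is entered only by $c$, and this requires the current observation $u$ to satisfy $uc\in E$. Then $u$ contains no $b$, so every $b$ was deleted and none was inserted. Hence the plant has followed an affordable path to $\mathit{crit}$ whose label is in $\Pi$. This contradicts $(*)$, so $S$ is robust.

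Hidden states neither deadlock nor block, because of $\varphi$. Under $A_\rho$ or the idle attack, the remaining runs contain no edit, and their plant strings are exactly the strings of $E$. So $S$ is live or nonblocking whenever $\Pi$ is.

*From a supervisor to a policy.* Let $S$ be robust, and live or nonblocking. Define $\Pi=\{\mu\mid\mathrm{enc}(\mu)\in\mathcal L(S/G)\}$. This set is regular if $S$ is finite-state. It contains the empty path because $\tau$ is uncontrollable.

Suppose that $\mu\in\Pi$ and that a move $m$ can occur after $\mathrm{enc}(\mu)$ in the closed loop. After $m\tau^{2r-2}$ the plant is at an unmarked state whose only event is $c$. So $S$ enables $c$ there, and $\mu m\in\Pi$. Thus $\Pi$ is a policy. It inherits liveness or nonblocking from $S$, since no $b$ can occur after $\ell_0$.

Finally, suppose that some $\mu\in\Pi$ ends in a failing test. By $(*)$, the attacker can delete every $b$ along a path to $\mathit{crit}$ and produce the observation $\mathrm{enc}(\mu)$. The supervisor enables every event of this run, which contradicts robustness. So $\Pi$ is safe. ∎

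*Remark 2.* Take one location, one counter, and controllable moves inc, dec and test. By the proof above, some robust supervisor permits $\mathrm{enc}(\mathrm{inc}^n\,\mathrm{dec}^k\,\mathrm{test})$ if and only if $k\ge n$. This condition is not regular. So, unlike in [1], no finite arena contains exactly the robust supervisors.

## Appendix B: Proofs

### Proposition 1

(a) Suppose that a WSTS accepts $L$. Let $x_n$ be the state reached after $u_n$ on an accepting path for $u_nw_n$. There are $m<n$ with $x_m\le x_n$, and then $w_m$ is accepted from $x_n$.

Conversely, let $L$ be well-structured. Take as states the empty set and the finite sets $u^{-1}L\cap\Delta^{\le k}$, ordered by inclusion. The letter $a$ leads from $Y$ to $a^{-1}Y$. A state is final if it contains $\epsilon$, and the initial states are the sets $L\cap\Delta^{\le k}$. This system is monotone and accepts $L$. It remains to show that the order is a well-quasi-order.

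Consider states $Y_n=L_n\cap\Delta^{\le k_n}$ with $L_n=u_n^{-1}L$. If $k_n$ does not tend to infinity, some state repeats. Otherwise, pass to a subsequence along which $L_n$ converges pointwise to a language $L_\infty$. Suppose that every $m$ has a string $w_m\in L_m\setminus L_\infty$. On a further subsequence we then have $w_m\notin L_n$ for all $n>m$, contrary to Definition 3. So $L_m\subseteq L_\infty$ for some $m$. The finite set $Y_m$ is then contained in $Y_n$ for all large $n$.

(b) For a union, infinitely many of the strings $u_nw_n$ lie in the same language.

For $L_1\cap L_2$, color each pair $m<n$ according to whether $u_nw_m\in L_1$. Ramsey's theorem gives an infinite homogeneous set. Its color is "yes", because $L_1$ is well-structured. Now apply Definition 3 to $L_2$ on this set.

For a transduction of $L$, choose an accepting transducer path with input in $L$ and output $u_nw_n$, and cut it after it has produced $u_n$. Infinitely many of these cuts occur at the same state. Apply Definition 3 to the corresponding pairs of inputs and join the two paths.

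(c) If no finite subset works, choose inductively $w_n\in W$ and $u_n$ such that $u_nw_n\in L$ and $u_nw_m\notin L$ for all $m<n$. This contradicts Definition 3. ∎

### Theorem 1

The set of runs under $A_j$ is the intersection of a regular language with inverse morphic images of $\mathcal L(G)$ and $\mathcal L(A_j)$. Taking views is a rational transduction. So $D$ is well-structured by Proposition 1(b).

Let $S$ be any supervisor. By Proposition 1(c), there is a finite set $W_S\subseteq\mathrm{Pl}(S)$ such that
$$\mathrm{Lose}(S)=\{h\in(\Gamma\Sigma_o)^*\mid hW_S\cap D\ne\emptyset\}.$$
Let $O_S=\{S'\mid W_S\subseteq\mathrm{Pl}(S')\}$. Membership in $O_S$ depends on finitely many values of $S'$, so $O_S$ is an open neighborhood of $S$. By the displayed equality, $S$ dominates every member of $O_S$. By compactness, finitely many sets $O_{S_1},\dots,O_{S_k}$ cover all supervisors. Every supervisor is therefore dominated by some $S_i$.

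Define a Moore machine on the states $1,\dots,k$. State $i$ outputs $S_i(\epsilon)$. On the event $e$, it moves to a state $\nu(i,e)$ such that $S_{\nu(i,e)}$ dominates $S_i^e$. Let $R_i$ be this machine started at $i$.

We claim that $R_i$ dominates $S_i$. Let $h\notin\mathrm{Lose}(S_i)$. Then $hS_i(\epsilon)\notin D$. For $e\in\Sigma_o$, the history $h'=hS_i(\epsilon)e$ satisfies $h'\,\mathrm{Pl}(S_i^e)\subseteq h\,\mathrm{Pl}(S_i)$. So $h'\notin\mathrm{Lose}(S_i^e)$, and hence $h'\notin\mathrm{Lose}(S_{\nu(i,e)})$. Induction on the number of events gives $h\,\mathrm{Pl}(R_i)\cap D=\emptyset$. This proves the claim and the first assertion.

Now let $S$ be a solution. Follow $S$ until the observation $u$ has length $N$, and then switch to some $R_i$ that dominates $S^u$. The history at that moment is outside $\mathrm{Lose}(S^u)$, hence outside $\mathrm{Lose}(R_i)$. The resulting supervisor is a finite-state solution. ∎

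### Corollary 1

If the instance is unsolvable, take the all-out strategy for every $j$. Otherwise, let $R$ be a finite-state solution. Let $Z_j$ be the set of edit strings of the runs under the all-out attack that follow $R$ and lie in $B_j$. This set is regular and disjoint from $\mathcal L(A_j)$.

Take a complete deterministic automaton for $Z_j$ and delete its accepting states. Then repeatedly delete any state at which some $e\in\Sigma_o$ can be neither passed nor deleted. No state visited by $\mathcal L(A_j)$ is ever deleted. The remaining automaton generates an attack strategy $A_j'$ whose language contains $\mathcal L(A_j)$ and avoids $Z_j$. So $R$ is still a solution. ∎

### Theorem 2

Each test in Algorithm 1 asks whether a regular language contains a violating run, so it is decidable. Both kinds of answer are sound. If a solution exists, step 1 eventually succeeds by Theorem 1.

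If no solution exists, consider for each $N$ the supervisors followed by a violating run with at most $N$ received events. These sets are open, increase with $N$, and cover all supervisors. By compactness one of them contains every supervisor, and step 2 succeeds. ∎

### Theorem 3

Statement 1 implies statement 2 by Proposition 1 and Theorem 1. The converse needs a pumping lemma.

**Lemma 2.** Let $A$ be a pushdown attack whose language $L$ is not well-structured. There are strings $x,y,z,t,v$ such that $xy^nzt^nv\in L$ for all $n$, and $xy^nzt^mv\notin L$ whenever $m<n$.

*Proof.* Keep the top stack symbol in the set $Q$ of control states. The stack then starts empty and is inspected only by pops. We write stacks with the top first.

Take pairs $(u_n,w_n)$ with $u_nw_n\in L$ and $u_nw_m\notin L$ for $m<n$. The configurations reached by the $u_n$ are pairwise distinct. By König's lemma, we may assume that they have the form $(q,\sigma_n)$, where $\sigma_n$ converges to an infinite stack $\sigma$.

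No $w_m$ can be read from $(q,\sigma)$. Indeed, it pops at most $|w_m|$ symbols and cannot be read from $(q,\sigma_n)$ for any $n>m$. It follows that the computation on $w_n$ from $(q,\sigma_n)$ pops the whole common prefix of $\sigma_n$ and $\sigma$.

The *type* of a stack word $\eta$ is a pair of relations on $Q$. The first contains $(a,a')$ if some input leads from $(a,\epsilon)$ to $(a',\eta)$. The second contains $(a,a')$ if some input leads from $(a,\eta)$ to $(a',\epsilon)$. Such computations can be performed on top of any stack. By Ramsey's theorem, we can write $\sigma=\eta_0\eta_1\eta_2\cdots$ with nonempty factors, such that all words $\eta_{i+1}\cdots\eta_j$ with $0\le i<j$ have the same type.

Let $k=|Q|^2$, and fix $N$ such that $\sigma_N$ begins with $\eta_0\cdots\eta_k$. For $i\le k$, write $\sigma_N=\eta_0\cdots\eta_i\zeta_i$. In the computation on $u_Nw_N$, let $a_i$ be the state at the last moment during $u_N$ when the stack has height $|\zeta_i|$. Let $a_i'$ be the state at the first such moment during $w_N$. At both moments the stack is $\zeta_i$. By the pigeonhole principle, there are $i<i'\le k$ with $(a_i,a'_i)=(a_{i'},a'_{i'})$.

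Choose $\eta=\eta_{i+1}\cdots\eta_j$ with $|\eta|>|w_N|$. It has the same type as $\eta_{i+1}\cdots\eta_{i'}$. Hence some string $y$ pushes $\eta$ while leading from $a_i$ to $a_i$, and some string $t$ pops $\eta$ while leading from $a_i'$ to $a_i'$.

Cut $u_Nw_N=xzv$ at the two moments that define $a_i$ and $a'_i$. The factor $z$ leads from $a_i$ to $a_i'$ and leaves the underlying stack untouched. So, for $m\le n$, the string $xy^nzt^m$ reaches $(a_i',\eta^{n-m}\zeta_i)$.

If $m=n$, then $v$ can be read from this configuration. Suppose that it could be read for some $m<n$. Since $|v|<|\eta|$, it could then be read from $(a'_i,\eta_{i+1}\eta_{i+2}\cdots)$. Thus $w_N$ could be read from $(q,\sigma)$, a contradiction. ∎

Now suppose that statement 1 fails, and take the strings of Lemma 2. Add fresh observable events $\alpha,\beta,\#,c$, and let $c$ be the only controllable event. The plant has one state, with a self-loop for every event. Put
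$$s_{n,m}=x(y\alpha)^nz(t\beta)^mv\#,\qquad o_{n,m}=P^S(s_{n,m}).$$
Let $B$ consist of the strings in $\Gamma(\Sigma_m\Gamma)^*$ whose event sequence is some $s_{n,m}$ and whose last decision contains $c$. This language is regular. Let $K$ be the set of prefixes of the strings $o_{n,m}c$ with $m<n$. A one-counter net accepts $K$.

A run with event sequence $s_{n,m}$ gives the observation $o_{n,m}$, and this observation determines $n$ and $m$. Consider the supervisor that enables $c$ exactly after the strings $o_{n,m}$ with $m<n$. It is a solution, because $A$ cannot produce $s_{n,m}$ when $m<n$.

Let $R$ be any finite-state supervisor with $K\subseteq\mathcal L(R/G)$. For some $n<n'$, it reaches the same state after $P^S(x(y\alpha)^n)$ and after $P^S(x(y\alpha)^{n'})$. Then $c\in R(o_{n',n})=R(o_{n,n})$. Since $A$ can produce $s_{n,n}$, a violating run follows $R$. So statement 2 fails. ∎

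### Theorem 4

*Upper bound.* Ignored insertions only waste credit, so we disregard them. Under a decision $\gamma$, the remaining unreceived steps are enabled unobservable events, of cost $0$, and permitted deletions of enabled events, of cost $r$. Let $d_\gamma(x,x')$ be the least cost of a path of such steps from $x$ to $x'$. It is either infinite or at most $r|X|$.

Associate a vector $v\in\mathbb N^X$ with each history in $(\Gamma\Sigma_o)^*$. The entry $v(x)$ is one plus the largest credit with which the plant can be at $x$ immediately after the last received event. It is $0$ if the plant cannot be at $x$. Initially the only nonzero entry is $v(x_0)=1+(p+r)\kappa$.

A decision $\gamma$ allows a violation before the next received event exactly when $v(x)>d_\gamma(x,x')$ for some $x$ and some $x'$ that is critical or has no active event in $\gamma$. In that case we call $(v,\gamma)$ *bad*.

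After the decision $\gamma$ and the observation $e\in\gamma\cap\Sigma_o$, the new vector is $F_{\gamma,e}(v)$. Its entry at $x''$ is the maximum of $0$ and the following terms:

- $v(x)-d_\gamma(x,x')+p$, for all $x,x'$ with $v(x)>d_\gamma(x,x')$ and $\delta(x',e)=x''$;
- $v(x)-d_\gamma(x,x'')-(p+r)$, for all $x$, if $e_i\in\Theta$.

Badness and $F_{\gamma,e}$ are monotone in $v$. Let $C=(p+r)(|X|+1)$, and write $v\wedge n$ for $v$ with its entries capped at $n$. By the formulas, badness depends only on $v\wedge C$, and $F_{\gamma,e}(v)\wedge n$ depends only on $v\wedge(n+C)$.

Define $U_0=\emptyset$ and
$$U_{k+1}=\{v\mid\text{for every }\gamma,\ (v,\gamma)\text{ is bad or }F_{\gamma,e}(v)\in U_k\text{ for some }e\in\gamma\cap\Sigma_o\}.$$
By induction, the sets $U_k$ are upward closed and increasing, and membership in $U_k$ depends only on $v\wedge kC$. Every supervisor fails from a vector in some $U_k$. Since $\Gamma$ is finite, every vector outside $\bigcup_kU_k$ has a decision that is not bad and keeps all successors outside this union. So a solution exists if and only if the initial vector lies in no $U_k$.

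Compute the $U_k$ on capped vectors until two consecutive sets agree. As long as they differ, we can choose $v_k\in U_{k+1}\setminus U_k$ with entries at most $(k+1)C$. For $j<k$ we have $v_j\not\le v_k$, since otherwise $v_k\in U_{j+1}\subseteq U_k$. By the length bound for Dickson's lemma [20], [19], any sequence in $\mathbb N^X$ with these two properties has length at most $\mathrm{Ack}(g(|X|+C))$, for a fixed primitive recursive $g$. This gives the upper bound.

*Lower bound.* Consider machines whose counters start at zero and admit increments, resets, and decrements of positive counters. Deciding whether such a machine can reach a given control state $\ell_f$ is Ackermann-hard [21], [19].

We turn the machine into a counter game. Increments and resets become uncontrollable moves. A decrement of counter $j$ from $\ell$ to $\ell'$ becomes an uncontrollable nop from $\ell$ to a fresh location. That location has two controllable moves: $\mathrm{dec}_j$ to $\ell'$, and $\mathrm{test}_j$ to a new location $\mathit{win}$. Add uncontrollable nop self-loops at $\mathit{win}$ and at the original locations. Finally, remove all moves that leave $\ell_f$.

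Suppose that $\ell_f$ is unreachable. Choose $\mathrm{dec}_j$ when counter $j$ is positive, and $\mathrm{test}_j$ when it is zero. This policy is safe. It simulates only legal computations, so it avoids $\ell_f$ and is live.

Suppose instead that a legal computation reaches $\ell_f$. At each of its decrements the test would fail. So every safe live policy contains the corresponding path, which cannot be extended. Hence no safe live policy exists.

Lemma 1 now gives hardness, since the class Ackermann is closed under complement.

Finally, checking a given finite-state supervisor is a reachability question for a one-counter net and takes elementary time. A primitive recursive bound on the smallest solution would therefore give a primitive recursive decision procedure. This contradicts hardness. ∎

### Theorem 5

We adapt the budget argument for machines with incrementing errors from [22], [23]. Let $M$ be a deterministic two-counter machine whose counters $x,y$ start at zero. No algorithm distinguishes the machines that halt and accept from those that halt and reject.

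*The game.* It has counters $x,y,f,g$. A *transfer* $a\to a'$ is $\mathrm{dec}_a$ followed by $\mathrm{inc}_{a'}$. It preserves the sum of the counters unless $a=0$. In that case it increases the sum by one, and we call it an *error*. To *drain* $a$ into $a'$ is to perform any number of transfers $a\to a'$, followed by $\mathrm{test}_a$.

The procedure Sim follows the control graph of $M$ from its initial state.

- At an increment of $a\in\{x,y\}$, it either transfers $f\to a$ and continues, or performs $\mathrm{test}_f$ and stops with outcome *out*.
- At a conditional decrement of $a$, it either performs $\mathrm{test}_a$ and takes the zero branch, or transfers $a\to f$ and takes the other branch.
- At the accepting state it stops with outcome *yes*. At the rejecting state it has no move.

After stopping, Sim drains $x$ and $y$ into $f$. The game repeats the following steps.

1. Run Sim. If the outcome is *out*, perform $\mathrm{inc}_f$.
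2. Any number of times, run Sim and then transfer $f\to g$. Then perform $\mathrm{test}_f$.
3. Drain $g$ into $f$ and enter the unique marked location.

The only move from the marked location is an uncontrollable nop back to step 1. All other moves are controllable.

Call an infinite path *recurrent* if it has no failing test and visits the marked location infinitely often. The prefixes of a recurrent path form a safe nonblocking policy, which is regular if the path is ultimately periodic. Conversely, repeated extension inside a safe nonblocking policy produces a recurrent path. If the policy is regular, some state of its automaton repeats at the marked location, so the path can be chosen ultimately periodic.

When $M$ halts, let $h\ge1$ bound $x+y$ along its computation. An execution of Sim without errors or failing tests follows that computation faithfully. It can have outcome *out* only if it started with $f<h$.

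*If $M$ accepts.* Consider the path without errors or failing tests. Every call of Sim terminates and restores $f$, so every pass through steps 1–3 terminates. Each pass increases $f$ by one until step 1 has outcome *yes*, which happens at the latest when $f=h$. All later passes are identical. The path is therefore recurrent and ultimately periodic.

*If $M$ rejects.* Consider any path without failing tests. The sum of the counters never decreases along it. A completed call of Sim contains an error if its outcome is *yes* or if it started with $f\ge h$. Such a call strictly increases $f$.

Step 1 therefore always increases the sum. At the start of step 2 the sum equals $f$. So, by the $h$-th pass, step 2 starts with $f\ge h$. Each of its iterations then gains at least one unit in Sim and loses one in the transfer. Hence $f\ge h$ persists between iterations, and the final test of step 2 cannot be passed. No path is recurrent.

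By Lemma 1, the plant has a good finite-state supervisor if $M$ accepts, and no good supervisor if $M$ rejects. This proves the first assertion.

*Infinite memory.* Let $M$ increment $x$ forever. Every completed call of Sim has outcome *out*, and the path without errors or failing tests is recurrent. On every recurrent path, step 1 increases the sum in each pass, so the counters are unbounded. However, every counter is tested in each pass, so the counters would be bounded on an ultimately periodic recurrent path. Hence a safe nonblocking policy exists, but no regular one does. Lemma 1 gives the second assertion. ∎

## References

[1] R. Meira-Góes, S. Lafortune, and H. Marchand, "Synthesis of supervisors robust against sensor deception attacks," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:2012.12932.

[2] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Autom. Control*, vol. 62, 2017.

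[3] M. Wakaiki, P. Tabuada, and J. P. Hespanha, "Supervisory control of discrete-event systems under attacks," *Dynamic Games and Applications*, vol. 9, 2019.

[4] R. Su, "Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations," *Automatica*, vol. 94, 2018.

[5] R. Su, "On decidability of existence of nonblocking supervisors resilient to smart sensor attacks," arXiv:2009.02626.

[6] Y. Wang, A. K. Bozkurt, N. Smith, and M. Pajic, "Attack-resilient supervisory control of discrete-event systems: A finite-state transducer approach," arXiv:1904.03264.

[7] F. Lin, C. Wang, J. Chen, and X. Yin, "Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks," arXiv:2605.25807.

[8] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," arXiv:2011.01371.

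[9] G. Kalyon, T. Le Gall, H. Marchand, and T. Massart, "Symbolic supervisory control of infinite transition systems under partial observation using abstract interpretation," *Discrete Event Dyn. Syst.*, vol. 22, 2012.

[10] P. A. Abdulla, K. Čerāns, B. Jonsson, and Y.-K. Tsay, "General decidability theorems for infinite-state systems," in *Proc. LICS*, 1996.

[11] A. Finkel and Ph. Schnoebelen, "Well-structured transition systems everywhere!" *Theoret. Comput. Sci.*, vol. 256, 2001.

[12] G. Geeraerts, J.-F. Raskin, and L. Van Begin, "Well-structured languages," *Acta Informatica*, vol. 44, 2007.

[13] W. Czerwiński, E. Keskin, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar, and P. Saivasan, "Separability and non-determinizability of WSTS," arXiv:2305.02736.

[14] T. Colcombet, N. Fijalkow, and F. Horn, "Playing safe, ten years later," arXiv:2212.12024.

[15] P. Bouyer, S. Le Roux, and N. Thomasset, "Finite-memory strategies in two-player infinite games," arXiv:2107.09945.

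[16] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," in *Proc. CSL*, 2010.

[17] G. A. Pérez, "The fixed initial credit problem for partial-observation energy games is Ack-complete," arXiv:1512.04255.

[18] J. Goubault-Larrecq, "On Noetherian spaces," in *Proc. LICS*, 2007.

[19] S. Schmitz, "Complexity hierarchies beyond Elementary," *ACM Trans. Comput. Theory*, vol. 8, 2016.

[20] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. LICS*, 2011.

[21] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010.

[22] J. Ouaknine and J. Worrell, "On metric temporal logic and faulty Turing machines," in *Proc. FoSSaCS*, 2006.

[23] S. Demri and R. Lazić, "LTL with the freeze quantifier and register automata," *ACM Trans. Comput. Logic*, vol. 10, 2009.
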